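# Sensitivity of Static Traffic User Equilibria with Degenerate Arc Costs and Nonnegative Travel Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-demand traffic user equilibria in which each arc cost is a continuous, strictly increasing function of a load, and the loads are continuously differentiable in the arc flows and a parameter. Cost slopes may vanish or fail to exist, and base demands may be zero. We give a determinant condition that is necessary and sufficient for the equilibrium arc flow to be locally unique and Lipschitz continuous in the demand, the parameter, and additive load perturbations, uniformly in small tolls. If the condition holds and each cost has a power-type leading term, the flow is semidifferentiable in those three variables, and its semiderivative solves a lexicographic equilibrium problem. These results extend the sensitivity theorem of Lu (2008).

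For separable, strictly increasing costs the condition always holds, and we find the best Lipschitz constant in the demand that is valid for all such costs on a given network. For separable $C^1$ costs whose slopes are positive at positive flow, we also show that the arc flow is $C^1$ along any $C^1$ demand curve, defined on an open interval, on which the set of user optimal routes is constant. This answers a question of Cominetti, Dose, and Scarsini (2024).

*Key words:* traffic user equilibrium; sensitivity analysis; coherent orientation; degenerate costs

## Introduction

Lu (2008, Theorem 2.3) proved that the equilibrium arc flow of a traffic network is locally unique, Lipschitz continuous, and semidifferentiable under three hypotheses: the arc cost function is continuously differentiable, all base demands are positive, and the normal map induced by the linearized costs on the critical cone is a homeomorphism. The last hypothesis can fail for the most common costs in practice, the quartic Bureau of Public Roads (BPR) functions, whose slopes vanish on empty arcs. In this paper we replace the three hypotheses by one condition on the *secant* slopes of the costs. The condition characterizes a natural form of Lipschitz stability, and it always holds for separable, strictly increasing costs. We then compute semiderivatives, including in cases where the linearized problem has many solutions.

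The rest of this section gives the notation, the model, and a review of earlier work. Section 1 collects three tools. Section 2 applies them to traffic equilibria and ends with the main result, Theorem 2.10. Section 3 gives examples, and §4 concludes.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathrm{Id}$ for the identity matrix, and $N_C$ and $\Pi_C$ for the normal cone and the Euclidean projector of a closed convex set $C$. A function $F$ is *semidifferentiable* at $\theta^0$ if $F(\theta^0+v)=F(\theta^0)+dF(v)+o(\|v\|)$ for feasible increments $v$, with $dF$ continuous and positively homogeneous.

The network has $\alpha$ arcs and $\omega$ origin-destination (OD) pairs. Its finite route set $\mathcal P$ is the disjoint union of nonempty sets $\mathcal P_w$, one for each pair $w$. Let $\Lambda$ and $\Delta$ be the OD-route and arc-route incidence matrices. For a demand $d\in\mathbb R^\omega_+$, put
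$$H(d)=\{q\ge0:\Lambda q=d\},\qquad S(d)=\Delta H(d).$$
Arc costs $y\in\mathbb R^\alpha$ give route costs $\Delta^Ty$. A route is *cheapest* under $y$ if no route of the same pair costs less. For $q\in H(d)$ we have (Smith 1979)
$$-y\in N_{S(d)}(\Delta q)\iff\text{every route in }\operatorname{supp}q\text{ is cheapest under }y.\tag{0.1}$$
The cheapest routes at an equilibrium are called *user optimal*.

We consider arc costs of the form
$$f_a(u,x)=\phi_a(g_a(u,x)),\tag{0.2}$$
where $u\in\mathbb R^m$ is a parameter and the *load* function $g$ is continuously differentiable near the base point. Each $\phi_a$ is continuous and strictly increasing. By changing it away from the base load, or extending it, we take it to be a homeomorphism of $\mathbb R$. We write $\phi(\ell)=(\phi_a(\ell_a))_a$.

Taking $\phi$ to be the identity gives every cost function allowed by Lu (2008). By *BPR costs* we mean
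$$\phi_a(\ell)=F_a\big(1+b_a\operatorname{sgn}(\ell)|\ell|^{n_a}\big),\qquad g_a(u,x)=k_a(u)x_a,$$
with $F_a,b_a>0$, $n_a\ge1$, and $k_a$ positive and $C^1$.

We add a background load $h\in\mathbb R^\alpha$ and a toll $t\in\mathbb R^\alpha$, and study
$$0\in\phi(g(u,x)+h)+t+N_{S(d)}(x).\tag{0.3}$$
Write $\theta=(u,d,h)$. Let $x^0$ solve (0.3) for $t=0$ and $\theta^0=(u^0,d^0,0)$, where $d^0\ge0$, and put
$$\ell^0=g(u^0,x^0),\qquad y^0=\phi(\ell^0),\qquad G=d_xg(u^0,x^0).$$
We call $x^0$ *stable* if there are a constant $\lambda$ and neighborhoods $X'$ of $x^0$, $\Theta$ of $\theta^0$ in $\mathbb R^m\times\mathbb R^\omega_+\times\mathbb R^\alpha$, and $T$ of $0$ such that (0.3) has exactly one solution $x(\theta,t)$ in $X'$ for each $(\theta,t)\in\Theta\times T$, and
$$\|x(\theta,t)-x(\theta',t)\|\le\lambda\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta,\ t\in T).$$
When $\phi$ is the identity, $h$ and $t$ play the same role, and this is the usual notion of a single-valued Lipschitz localization. In general, Lipschitz continuity in $t$ is too much to ask (§3.1).

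Qiu and Magnanti (1989) and Yen (1995) obtained sensitivity results under strong monotonicity assumptions. Lu (2008) weakened these to the homeomorphism condition, which Robinson (1992) had characterized by coherent orientation. Dontchev and Rockafellar (1996) characterized Lipschitz stability over a fixed polyhedron, and Lu and Robinson (2008) gave a determinant condition for polyhedra with perturbed right-hand sides. When $\phi$ is the identity our criterion is of the same kind, and we do not claim that case as new. All of these conditions require the cost Jacobian to be nonsingular on certain subspaces.

Less is known when that requirement fails. Josefsson and Patriksson (2007) showed that arc flows need not be directionally differentiable even for strictly increasing separable costs. Cominetti, Dose, and Scarsini (2024, Theorem 3.2) proved $C^1$ dependence along demand curves with a constant set of user optimal routes, assuming positive slopes. They left open the case of slopes that vanish only at zero flow. Wang, Shao, and Wu (2026) studied the regularity of equilibrium costs and of the price of anarchy in the demand. Their description of the singular set assumes that each cost has a positive slope or is constant.

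For one OD pair and separable costs, Englert, Franke, and Olbrich (2010) showed that no arc flow changes by more than the demand does. They also showed that no bound independent of the network holds for several pairs. Bounds that do not depend on a separable convex objective are familiar from Granot and Veinott (1985) and Hochbaum and Shanthikumar (1990). Proposition 2.5 is in that spirit, and its point is the exact constant.

Our method borrows three ideas. Comparing two solutions through a diagonal matrix of secant slopes comes from nonlinear circuit theory (Sandberg and Willson 1969). The uniform boundedness of weighted projections appears in Stewart (1989) and Ben-Tal and Teboulle (1990). Ordering weights in layers recalls Vavasis and Ye (1996). To our knowledge, the resulting characterization for the costs (0.2) and the lexicographic formula for the semiderivative are new.

## 1. Techniques

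### 1.1. Weighted Projections

Let $V$ be a subspace of $\mathbb R^\alpha$, and let the columns of $A$ form a basis of $V$. A *base* of $V$ is a set $I$ of $\dim V$ row indices for which the submatrix $A_I$ is nonsingular. For a base $I$ and a positive diagonal matrix $D$ with diagonal entries $D_a$, define
$$P_Iv=AA_I^{-1}v_I,\qquad P_D=A(A^TDA)^{-1}A^TD.$$
Thus $P_D$ is the projector onto $V$ with kernel $D^{-1}V^\perp$. As maps of $V$ into itself, $P_IG$ and $P_DG$ have determinants
$$\gamma(V,I)=\frac{\det(GA)_I}{\det A_I},\qquad\gamma(V,D)=\frac{\det(A^TDGA)}{\det(A^TDA)}.$$
For $V=\{0\}$ the only base is empty, the projectors are zero, and the determinants equal 1.

**Lemma 1.1.** *The numbers $\mu_I(D)=(\det A_I)^2\prod_{a\in I}D_a/\det(A^TDA)$, indexed by the bases of $V$, are positive and sum to 1. Moreover,*
$$P_D=\sum_I\mu_I(D)P_I,\qquad\gamma(V,D)=\sum_I\mu_I(D)\gamma(V,I).$$
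*In particular, $\|P_D\|$ is bounded independently of $D$.*

**Proof.** For any matrix $B$ of the same size as $A$, the Cauchy–Binet formula gives
$$\frac{\det(A^TDB)}{\det(A^TDA)}=\sum_I\mu_I(D)\frac{\det B_I}{\det A_I}.$$
Take $B=A$ and $B=GA$ to get the two scalar identities. For the remaining one, let $B$ be $A$ with one column replaced by $v$, and use Cramer's rule. □

### 1.2. Affine Variational Inequalities

**Theorem 1.2** (Robinson 1992). *Let $C\subset\mathbb R^\alpha$ be a nonempty polyhedral convex set and $M$ an $\alpha\times\alpha$ matrix. The normal map $v\mapsto M\Pi_C(v)+v-\Pi_C(v)$ is a homeomorphism of $\mathbb R^\alpha$ if and only if the numbers $\det(A^TMA)$ all have the same nonzero sign. Here $A$ ranges over bases of the subspaces parallel to the nonempty faces of $C$, and an empty determinant equals 1.*

The solutions of $0\in Mz+b+N_C(z)$ correspond bijectively, through $v=z-Mz-b$, to the preimages of $-b$ under the normal map. So the determinant condition gives exactly one solution for each $b$.

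Conversely, suppose there is at most one solution for each $b$. Then the normal map is injective, and hence open by invariance of domain. Its range is a finite union of polyhedra, and hence closed. It is therefore a homeomorphism, and the determinant condition holds.

### 1.3. Secant Slopes

The next lemma, a variant of Lévy's chord theorem, reproduces any secant slope at arbitrarily small scales.

**Lemma 1.3.** *Let $\varphi$ be an increasing homeomorphism of $\mathbb R$, let $\bar m$ be its secant slope between two points of an interval $J$, and let $c\in\mathbb R$. For all small $\rho>0$ there are $\xi,\xi'\in J$ with*
$$\varphi(\xi)-\varphi(\xi')=\rho c,\qquad\xi-\xi'=\rho c/\bar m+o(\rho).$$

**Proof.** The case $c=0$ is trivial, and by symmetry we may assume $c>0$. The function $\chi=\varphi^{-1}$ has secant slope $1/\bar m$ on some interval $[a,b]\subset\varphi(J)$. Let $N=\lfloor(b-a)/(\rho c)\rfloor$, and divide $[a,a+N\rho c]$ into $N$ equal parts. The average increment of $\chi$ over these parts is $\rho c(1/\bar m+o(1))$. By the intermediate value theorem, $\chi(v+\rho c)-\chi(v)$ equals this average for some $v\in[a,b-\rho c]$. Take $\xi=\chi(v+\rho c)$ and $\xi'=\chi(v)$. □

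## 2. Sensitivity of Traffic User Equilibria

Section 2.1 describes the local geometry of the feasible sets, and §2.2 introduces our condition. Sections 2.3–2.5 treat Lipschitz continuity, semidifferentiability, and differentiability. Section 2.6 collects the results.

### 2.1. Critical Sets

Choose $q^0\in H(d^0)$ with $\Delta q^0=x^0$. Let $\mathcal P^*$ consist of the cheapest routes under $y^0$, including those of pairs with zero demand, and let $\mathcal P^+=\operatorname{supp}q^0\subset\mathcal P^*$. The feasible demand directions form the cone
$$\mathcal T=\{s\in\mathbb R^\omega:s_w\ge0\text{ whenever }d^0_w=0\}.$$
For $s\in\mathcal T$, an *$s$-flow* is a vector $q$ supported on $\mathcal P^*$ with $\Lambda q=s$ and $q_p\ge0$ for $p\notin\mathcal P^+$. Define
$$C(s)=\{\Delta q:q\text{ is an }s\text{-flow}\},\qquad\Gamma(s)=\{(z,y):-y\in N_{C(s)}(z)\}.$$
If $d^0>0$, then $K=C(0)$ is the critical cone of Lu (2008, Equation (2.14)), and each $C(s)$ is a translate of $K$.

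Let $Q(y)$ be the set of routes that are cheapest under $y$ when only routes in $\mathcal P^*$ are available. For a route set $Q$ meeting every $\mathcal P_w$, put
$$V_Q=\{\Delta q:\Lambda q=0,\ \operatorname{supp}q\subset Q\},$$
and let $\Delta_Q$ be an $\alpha\times\omega$ matrix whose $w$th column is the column of $\Delta$ for some route in $Q\cap\mathcal P_w$. Note that $Q\subset Q(y)$ implies $y\in V_Q^\perp$. Finally, define the finite families
$$\mathcal Q=\{Q(y):y\in\mathbb R^\alpha,\ Q(y)\supset\mathcal P^+\},\qquad\mathcal V=\{V_Q:Q\in\mathcal Q\}.$$

**Lemma 2.1.** *There is $\epsilon_0>0$ such that the following hold.*

(a) *For an $s$-flow $q$, we have $(\Delta q,y)\in\Gamma(s)$ if and only if $Q(y)\supset\mathcal P^+\cup\operatorname{supp}q$.*

(b) *For $s\in\operatorname{int}\mathcal T$, the subspaces parallel to the nonempty faces of $C(s)$ are exactly the members of $\mathcal V$.*

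(c) *If $-y\in N_{S(d)}(x)$ and $(d,x,y)$ is within $\epsilon_0$ of $(d^0,x^0,y^0)$, then $(x-x^0,y-y^0)\in\Gamma(d-d^0)$.*

(d) *For $z\in C(s)$ there is $\rho_0>0$ such that $-(y^0+y)\in N_{S(d^0+\rho s)}(x^0+\rho z)$ whenever $0\le\rho\le\rho_0$, $\|y\|\le\epsilon_0$, and $(z,y)\in\Gamma(s)$.*

**Proof.** (a) If a route of $\mathcal P^+\cup\operatorname{supp}q$ lies outside $Q(y)$, moving a little flow from it to a route of the same pair in $Q(y)$ lowers $\langle y,\Delta q\rangle$. Conversely, suppose the inclusion holds, and let $\psi_w$ be the least cost under $y$ in $\mathcal P^*\cap\mathcal P_w$. Every $s$-flow $q'$ satisfies $\langle y,\Delta q'\rangle\ge\sum_ws_w\psi_w$, with equality for $q'=q$.

(b) By (a), the nonempty faces are the images of the sets of $s$-flows supported on some $Q\in\mathcal Q$. For $s\in\operatorname{int}\mathcal T$, one such flow is positive on all of $Q\setminus\mathcal P^+$. Indeed, if $d_w^0=0$ we spread $s_w>0$ evenly over $Q\cap\mathcal P_w$, and otherwise we balance the total on a route of $\mathcal P^+$. The face is therefore parallel to $V_Q$.

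(c) Take $\epsilon_0$ so small that the cheapest routes under $y^0+y$ are exactly $Q(y)$ when $\|y\|\le\epsilon_0$. For each $R\subset\mathcal P$, the cone $\{(\Lambda q,\Delta q):q\ge0,\ \operatorname{supp}q\subset R\}$ is closed. Take $\epsilon_0$ also smaller than the distance from $(d^0,x^0)$ to each of these cones that does not contain it.

Now write $x=\Delta q$ with $q\in H(d)$. By (0.1), $q$ is supported on $R=Q(y-y^0)$. Hence $x^0$ is also the image of a flow in $H(d^0)$ supported on $R$. Applying (0.1) twice gives $-y\in N_{S(d^0)}(x^0)$ and then $\mathcal P^+\subset R$. Thus $q-q^0$ is a $(d-d^0)$-flow supported on $R$, and (a) applies.

(d) Write $z=\Delta q$ with $q$ an $s$-flow. For small $\rho$ we have $q^0+\rho q\ge0$, and by (a) this flow is supported on $Q(y)$. Apply (0.1). □

### 2.2. Orientation Condition

For $\delta>0$, let $\Sigma_\delta$ be the set of diagonal matrices $D$ such that each $D_a$ is a secant slope of $\phi_a$ between two points of $[\ell_a^0-\delta,\ell_a^0+\delta]$. It is a product of intervals of positive numbers, so it is connected.

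**Condition O.** There are $\delta,\epsilon>0$ and $\sigma\in\{-1,1\}$ such that
$$\sigma\gamma(V,D)\ge\epsilon\qquad\text{for all }V\in\mathcal V,\ D\in\Sigma_\delta.\tag{2.1}$$

The denominator of $\gamma(V,D)$ is what allows the slopes to approach zero or infinity. We first convert (2.1) into an estimate.

**Proposition 2.2.** *For fixed $\delta>0$, the following are equivalent.*

(i) *Inequality (2.1) holds for some $\epsilon>0$ and $\sigma$.*

(ii) *There is $\lambda>0$ such that, for all $D\in\Sigma_\delta$, $s,s'\in\mathcal T$, $(z,y)\in\Gamma(s)$, and $(z',y')\in\Gamma(s')$,*
$$\|z-z'\|\le\lambda\big(\|D^{-1}(y-y')-G(z-z')\|+\|s-s'\|\big).\tag{2.2}$$

(iii) *Statement (ii) holds with the restriction $s=s'$.*

**Proof.** Assume (i). By Lemma 1.1, the maps $P_DG:V\to V$ are uniformly bounded for $V\in\mathcal V$ and $D\in\Sigma_\delta$. Their determinants are bounded away from zero, so their inverses are uniformly bounded too.

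Fix $D$. By Theorem 1.2 and Lemma 2.1(b), for each $(e,s)\in\mathbb R^\alpha\times\operatorname{int}\mathcal T$ there is a unique $z=z(e,s)$ with $(z,D(Gz+e))\in\Gamma(s)$. For $Q\in\mathcal Q$, let $\Omega_Q$ be the set of $(e,s)$ for which some $s$-flow $q$ supported on $Q$ satisfies $Q\subset Q(D(G\Delta q+e))$. Each $\Omega_Q$ is a projection of a polyhedron, and hence a polyhedron. By Lemma 2.1(a), these sets cover $\mathbb R^\alpha\times\operatorname{int}\mathcal T$.

Suppose two points $(e,s)$ and $(e',s')$ of this domain lie in the same $\Omega_Q$, with solutions $z$ and $z'$. Then $D(G(z-z')+e-e')\in V_Q^\perp$, and so
$$z-z'=\Delta_Q(s-s')+v,\qquad v\in V_Q,\qquad P_DGv=-P_D\big(G\Delta_Q(s-s')+e-e'\big).\tag{2.3}$$
Hence $\|z-z'\|\le\lambda(\|e-e'\|+\|s-s'\|)$, with $\lambda$ independent of $D$ and $Q$. Any segment in the domain splits into finitely many subsegments, each contained in one $\Omega_Q$. Summing over them extends the inequality to all pairs of points. Taking $e=D^{-1}y-Gz$ and $e'=D^{-1}y'-Gz'$ gives (2.2) for $s,s'\in\operatorname{int}\mathcal T$.

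For general $s\in\mathcal T$ and $\rho>0$, Lemma 2.1(a) gives $(z+\rho\Delta_{Q(y)}\mathbf 1,y)\in\Gamma(s+\rho\mathbf 1)$, where $\mathbf 1$ is the vector of ones. Perturb both pairs in this way and let $\rho\downarrow0$. This proves (ii), which implies (iii).

Now assume (iii), and fix $s\in\operatorname{int}\mathcal T$. By (2.2), the problem $0\in DGz+b+N_{C(s)}(z)$ has at most one solution for each $b$. By §1.2, the numbers $\gamma(V,D)$, $V\in\mathcal V$, have a common nonzero sign. This sign does not depend on $D$, because $\Sigma_\delta$ is connected.

To bound these numbers, fix $Q=Q(y)\in\mathcal Q$, a point $z$ in the relative interior of the corresponding face, and $v\in V_Q$. Put $\eta=Gv-P_DGv$. Since $D\eta\in V_Q^\perp$, for small $\rho>0$ we have $Q(y+\rho D\eta)=Q$ and $(z+\rho v,y+\rho D\eta)\in\Gamma(s)$. Comparing this pair with $(z,y)$ in (2.2) gives $\|v\|\le\lambda\|P_DGv\|$. Hence $|\gamma(V_Q,D)|\ge\lambda^{-\dim V_Q}$. □

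In two useful cases, Condition O can be checked from finitely many signs.

**Proposition 2.3.** (a) *If the numbers $\gamma(V,I)$, for $V\in\mathcal V$ and $I$ a base of $V$, have a common nonzero sign, then Condition O holds. This is so when $G$ is a positive diagonal matrix, or is close enough to a given one.*

(b) *Suppose each $\phi_a$ is $C^1$ near $\ell_a^0$. Put $m_a=\phi_a'(\ell_a^0)$ and $Z=\{a:m_a=0\}$. Call $J$ a trace of $V$ if $J=I\cap Z$ for some base $I$ of $V$. Then Condition O holds if and only if the numbers*
$$n(V,J)=\sum_{I:\,I\cap Z=J}\det A_I\,\det(GA)_I\prod_{a\in I\setminus Z}m_a\tag{2.4}$$
*have a common nonzero sign as $V$ ranges over $\mathcal V$ and $J$ over the inclusion-minimal traces of $V$.*

**Proof.** Part (a) follows from Lemma 1.1, because $\gamma(V,I)=\prod_{a\in I}G_{aa}$ for diagonal $G$.

For (b), group the bases in Lemma 1.1 by their traces. This writes $\gamma(V,D)$ as a convex combination $\sum_J\bar\mu_J(D)\gamma_J(D)$, where $\bar\mu_J$ is the total weight of the bases with trace $J$, and $\gamma_J$ is the weighted average of $\gamma(V,I)$ over them. The factor $\prod_{a\in J}D_a$ cancels from $\gamma_J(D)$. So $\gamma_J(D)$ tends to a positive multiple of $n(V,J)$ as $D_a\to m_a$ for $a\notin Z$.

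If $J$ strictly contains another trace $J'$, then $\bar\mu_J\le\bar\mu_J/\bar\mu_{J'}=O(\prod_{a\in J\setminus J'}D_a)$. This tends to zero uniformly on $\Sigma_\delta$ as $\delta\downarrow0$, which proves sufficiency.

Conversely, let $J$ be minimal. Within $\Sigma_\delta$, hold $D_a$ fixed for $a\in J$ and let $D_a\to m_a$ for $a\notin J$. Every other trace contains an arc of $Z\setminus J$, so $\bar\mu_J\to1$. Thus (2.1) forces $\sigma n(V,J)>0$. □

If $Z$ is empty, then $n(V,\varnothing)=\det(A^Td_xf(u^0,x^0)A)$. If also $d^0>0$, Theorem 1.2 shows that Condition O is exactly the homeomorphism condition of Lu (2008).

### 2.3. Lipschitz Continuity

**Proposition 2.4.** *The equilibrium $x^0$ is stable if and only if Condition O holds. In that case there is a constant $c$ such that, near the base point,*
$$\|x(\theta,t)-x(\theta',t')\|\le c\big(\|\theta-\theta'\|+\varpi(\|t-t'\|)\big),\tag{2.5}$$
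*where $\varpi$ is a modulus of continuity of $\phi^{-1}$ on a compact neighborhood of $y^0$.*

**Proof.** The proof has four steps. In the first three we assume Condition O and take $\lambda$ from (2.2).

*Step 1: uniqueness and the Lipschitz estimate.* Choose $\epsilon_1>0$ and $c_1$ so that the following hold whenever $\|x-x^0\|$, $\|u-u^0\|$, $\|d-d^0\|$, $\|h\|$, and $\|t\|$ are at most $\epsilon_1$:

- the load $\ell=g(u,x)+h$ is within $\delta$ of $\ell^0$;
- with $y=\phi(\ell)+t$, the triple $(d,x,y)$ is within $\epsilon_0$ of $(d^0,x^0,y^0)$;
- $\|d_xg(u,x)-G\|\le1/(2\lambda)$ and $\|d_ug(u,x)\|\le c_1$.

Take two solutions $x,x'$ in this range with the same toll. Their costs and loads satisfy $y-y'=D(\ell-\ell')$ for some $D\in\Sigma_\delta$. By Lemma 2.1(c) and (2.2),
$$\|x-x'\|\le\lambda\big(\|\ell-\ell'-G(x-x')\|+\|d-d'\|\big).$$
The first norm on the right is at most $\|x-x'\|/(2\lambda)+c_1\|u-u'\|+\|h-h'\|$. Therefore
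$$\|x-x'\|\le2\lambda\big(c_1\|u-u'\|+\|h-h'\|+\|d-d'\|\big).\tag{2.6}$$

*Step 2: existence.* Let $\epsilon_2=\min\{\epsilon_1,\epsilon_1/(8\lambda)\}$, and let $B$ be the open ball of radius $\epsilon_2$ about the origin. Fix $(u,d,t)$ near $(u^0,d^0,0)$. The set
$$\mathcal M=\{(x,\ell):-\phi(\ell)-t\in N_{S(d)}(x)\}$$
is closed. The map $(x,\ell)\mapsto x-\phi(\ell)-t$ takes it homeomorphically onto $\mathbb R^\alpha$, with $x$ recovered by projection on $S(d)$. Put $\Psi(x,\ell)=\ell-g(u,x)$, and let $\mathcal M'$ be the open subset of $\mathcal M$ on which $\|x-x^0\|<\epsilon_1$ and $\Psi\in B$. By (2.6), $\Psi$ is injective on $\mathcal M'$. So $\Psi(\mathcal M')$ is open by invariance of domain.

Build $q^1\in H(d)$ by scaling $q^0$ on the pairs with $d_w^0>0$ and by putting $d_w$ on a route of $\mathcal P^*$ for each other pair. Let $x^1=\Delta q^1$ and $\ell^1=\phi^{-1}(y^0-t)$. For $(u,d,t)$ close enough to the base, $(x^1,\ell^1)\in\mathcal M'$ and $\|x^1-x^0\|<\epsilon_1/4$.

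By (2.6), every $(x,\ell)\in\mathcal M'$ satisfies $\|x-x^1\|\le4\lambda\epsilon_2\le\epsilon_1/2$, and so $\|x-x^0\|\le3\epsilon_1/4$. Compactness now shows that $\Psi(\mathcal M')$ is closed in $B$. Being nonempty and open, it equals $B$. Hence (0.3) has a solution in the open $\epsilon_1$-ball about $x^0$ for each $h\in B$, and $x^0$ is stable.

*Step 3: tolls.* A solution for $(u,d,h,t)$ with cost vector $y$ is also a solution for $(u,d,\tilde h,t')$, where
$$\tilde h=h+\phi^{-1}(y-t')-\phi^{-1}(y-t).$$
Near the base point we have $\|\tilde h-h\|\le\varpi(\|t-t'\|)$, so (2.6) gives (2.5).

*Step 4: necessity.* Suppose $x^0$ is stable with constant $\lambda$, and take $\Theta$ and $T$ open. Choose $\delta$ so that $(u^0,d^0,\xi-\ell^0)\in\Theta$ and $y^0-\phi(\xi)\in T$ for every $\xi$ in the compact box $\|\xi-\ell^0\|_\infty\le\delta$.

Let $D\in\Sigma_\delta$ and $(z,y),(z',y')\in\Gamma(s)$. For small $\rho>0$, Lemma 1.3 gives $\xi,\xi'$ in the box with
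$$\phi(\xi)-\phi(\xi')=\rho(y-y'),\qquad\xi-\xi'=\rho D^{-1}(y-y')+o(\rho).$$
Put $x=x^0+\rho z$ and $x'=x^0+\rho z'$, and define
$$h=\xi-g(u^0,x),\qquad h'=\xi'-g(u^0,x'),\qquad t=y^0+\rho y-\phi(\xi)=y^0+\rho y'-\phi(\xi').$$
By Lemma 2.1(d), $x$ and $x'$ solve (0.3) with background loads $h$ and $h'$, the same demand $d^0+\rho s$, and the same toll $t$. For small $\rho$ all these data lie in the neighborhoods of stability. Hence
$$\rho\|z-z'\|\le\lambda\|h-h'\|=\lambda\rho\|D^{-1}(y-y')-G(z-z')\|+o(\rho).$$
Dividing by $\rho$ and letting $\rho\downarrow0$ gives statement (iii) of Proposition 2.2, and therefore Condition O. □

For separable costs the estimate in the demand is global. Define
$$\kappa=\max_{Q,I}\|(\mathrm{Id}-P_I)\Delta_Q\|,$$
where $Q$ ranges over the sets of cheapest routes under all $y\in\mathbb R^\alpha$, and $I$ over the bases of $V_Q$. This number depends only on $\Lambda$ and $\Delta$.

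**Proposition 2.5.** *Let each arc cost be a continuous nondecreasing real function of that arc's own flow. If $x$ is an equilibrium for $d\ge0$, then for every $d'\ge0$ there is an equilibrium $x'$ for $d'$ with $\|x-x'\|\le\kappa\|d-d'\|$. No smaller constant is valid for all strictly increasing affine costs of this form.*

**Proof.** Apply §§2.1–2.2 to the auxiliary base point with $d^0=0$ and $f(x)=x$. There $\mathcal P^*=\mathcal P$, $\mathcal P^+=\varnothing$, $C(s)=S(s)$, and $G=\mathrm{Id}$. Thus $\gamma(V,D)=1$, and the proof of (2.2) works for every positive diagonal $D$. Equation (2.3) becomes
$$z-z'=(\mathrm{Id}-P_D)\Delta_Q(s-s')-P_D(e-e').$$
By Lemma 1.1, we may therefore take the coefficient of $\|s-s'\|$ in (2.2) to be $\kappa$.

If the given costs are strictly increasing, two equilibria and their cost vectors satisfy $y-y'=D(x-x')$ for some positive diagonal $D$. The other term in (2.2) then vanishes, and the bound follows. For nondecreasing costs, add $\rho(\xi-x_a)$ to the cost of each arc $a$ at flow $\xi$. This keeps $x$ an equilibrium for $d$. Equilibria for $d'$ exist by minimizing the Beckmann potential, and any cluster point of them as $\rho\downarrow0$ serves as $x'$.

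For sharpness, let $Q$ be the set of cheapest routes under $y$, and let $\bar q$ be its indicator vector. Use the costs $y+D(x-\Delta\bar q)$. By (0.1), for small $s$ the unique equilibrium for demand $\Lambda\bar q+s$ is $\Delta\bar q+(\mathrm{Id}-P_D)\Delta_Qs$. Keep $D_a=1$ on a base $I$ and let the other entries tend to zero. Then $P_D\to P_I$ by Lemma 1.1. □

### 2.4. Semidifferentiability

Condition O alone does not give directional derivatives (§3.3). We add the following assumption.

**Condition P.** For each arc there are $\beta_a,c_a^+,c_a^->0$ such that
$$\phi_a(\ell_a^0+\xi)=y_a^0+\hat\phi_a(\xi)+o(|\xi|^{\beta_a}),\qquad\hat\phi_a(\xi)=\begin{cases}c_a^+\xi^{\beta_a},&\xi\ge0,\\-c_a^-|\xi|^{\beta_a},&\xi<0.\end{cases}$$

This covers positive slopes, kinks with positive one-sided slopes, and every strictly increasing analytic function.

Fix a direction $(r,s,k)\in\mathbb R^m\times\mathcal T\times\mathbb R^\alpha$ for $\theta$ and a direction $\tau$ for the toll. We assume that *either $\tau=0$ or all $\beta_a\ge1$.* Put $e=d_ug(u^0,x^0)r+k$. Let $\nu_1<\dots<\nu_n$ list the distinct numbers among 1 and the $\beta_a$, and let $E_j=\{a:\beta_a=\nu_j\}$.

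Let $b^j(z)$ be the vector with entries $\hat\phi_a((Gz+e)_a)$ on $E_j$ and zero elsewhere, with $\tau$ added when $j=1$. Put $W_1=\mathbb R^\alpha$ and
$$W_j=\{v:\langle\tau,v\rangle=0,\ v_a=0\text{ for }a\in E_1\cup\dots\cup E_{j-1}\}\qquad(j\ge2).$$
The *lexicographic equilibrium problem* is to find $z\in C(s)$ such that
$$\langle b^j(z),v\rangle\ge0\quad\text{for all }v\in W_j\text{ with }z+v\in C(s),\qquad j=1,\dots,n.\tag{2.7}$$

When $G=\mathrm{Id}$, this is a sequence of convex programs. The $j$th minimizes $\sum_{a\in E_j}\int_0^{z_a+e_a}\hat\phi_a$ over the solutions of its predecessor; the first has feasible set $C(s)$ and the extra term $\langle\tau,z\rangle$. When $\phi$ is the identity and $d^0>0$, there is one level, and (2.7) is a translate of the linear equilibrium problem of Lu (2008).

**Proposition 2.6.** *Assume Conditions O and P, with $\tau$ as above, and let*
$$z(\rho)=\big[x(\theta^0+\rho(r,s,k),\rho\tau)-x^0\big]/\rho.$$
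*If $z(\rho)$ stays bounded as $\rho\downarrow0$, then (2.7) has a unique solution, and $z(\rho)$ converges to it. This always happens when $\tau=0$. In particular, $x(\cdot,0)$ is semidifferentiable at $\theta^0$.*

**Proof.** We first show that every cluster point $z$ of $z(\rho)$ solves (2.7). Work along a sequence with $z(\rho)\to z$, and put $\eta=Gz+e$. The equilibrium loads are $\ell^0+\rho\eta+o(\rho)$. So the equilibrium costs $y^0+y(\rho)$ satisfy
$$y_a(\rho)=\rho\tau_a+\rho^{\beta_a}\big(\hat\phi_a(\eta_a)+o(1)\big).\tag{2.8}$$
By Lemma 2.1(c) and the identity $C(\rho s)=\rho C(s)$, we have $(z(\rho),y(\rho))\in\Gamma(s)$. In particular, $z\in C(s)$.

Let $v\in W_j$ with $z+v\in C(s)$. Each linear inequality defining $C(s)$ is either strict at $z+v/2$, or tight at both $z$ and $z+v$ and thus unaffected by adding $v$. Hence $z(\rho)+v/2\in C(s)$ eventually, and $\langle y(\rho),v\rangle\ge0$. Divide by $\rho^{\nu_j}$ and use (2.8), noting that $\nu_1=1$ if $\tau\ne0$. The limit is (2.7).

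Next let $z$ be any solution of (2.7), and again put $\eta=Gz+e$. We show that $z(\rho)\to z$. Since $C(s)$ is polyhedral, the normal cone to $C(s)\cap(z+W_j)$ at $z$ is $N_{C(s)}(z)+W_j^\perp$. So there are vectors $y^j\in b^j(z)+W_j^\perp$ with $(z,y^j)\in\Gamma(s)$. Here $y^1=b^1(z)$. For $j\ge2$ there is a scalar $\zeta_j$ such that $y^j-b^j(z)-\zeta_j\tau$ is supported on $E_1\cup\dots\cup E_{j-1}$. Define
$$\tilde y(\rho)=\Big(\rho^{\nu_1}-\sum_{j\ge2}\zeta_j\rho^{\nu_j}\Big)y^1+\sum_{j\ge2}\rho^{\nu_j}y^j.$$
For small $\rho$ the coefficients are positive, so $(z,\tilde y(\rho))\in\Gamma(s)$.

The multiples of $\tau$ in this sum add up to $\rho\tau$. The remaining contribution to an arc $a\in E_j$ is $\rho^{\nu_j}(\hat\phi_a(\eta_a)+o(1))$. Thus $\tilde y(\rho)$ also has the expansion (2.8).

Let $\tilde\ell(\rho)=\phi^{-1}(y^0+\tilde y(\rho)-\rho\tau)$. For each $\epsilon>0$, Condition P gives
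$$\phi_a\big(\ell_a^0+\rho(\eta_a\pm\epsilon)\big)-y_a^0=\rho^{\beta_a}\big(\hat\phi_a(\eta_a\pm\epsilon)+o(1)\big).$$
Since $\phi_a$ and $\hat\phi_a$ are strictly increasing, it follows that $\tilde\ell(\rho)=\ell^0+\rho\eta+o(\rho)$. By Lemma 2.1(d), $x^0+\rho z$ is an exact solution of (0.3) with parameter $u^0+\rho r$, demand $d^0+\rho s$, toll $\rho\tau$, and background load
$$\tilde\ell(\rho)-g(u^0+\rho r,x^0+\rho z)=\rho k+o(\rho).$$
Stability now gives $z(\rho)\to z$.

If $z(\rho)$ is bounded, the first part of the proof gives a solution of (2.7), and the second gives uniqueness and convergence. For $\tau=0$, boundedness follows from stability. Finally, the difference quotients of $x(\cdot,0)$ are uniformly Lipschitz in the direction. They therefore converge uniformly on bounded sets of directions, which is semidifferentiability (compare Shapiro 1990). □

**Corollary 2.7.** *For BPR costs, Conditions O and P hold at every base point. The directional derivative of $x$ exists in every direction $(r,s,k,\tau)$ with $s\in\mathcal T$, and it is the unique solution of (2.7).*

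**Proof.** The matrix $G$ is positive diagonal, so Condition O holds. Condition P holds with $\beta_a=1$ if $x_a^0>0$ and $\beta_a=n_a$ otherwise. By Proposition 2.6 and stability, it remains to show that $x=x(\theta^0,\rho\tau)$ satisfies $\|x-x^0\|=O(\rho)$.

Let $v$ be the part of $x-x^0$ on the arcs with $x_a^0>0$, where the slopes are positive. Adding the variational inequalities for $x$ and $x^0$ gives, for some $c>0$ and all small $\rho$,
$$c\|v\|^2\le\langle f(u^0,x)-f(u^0,x^0),x-x^0\rangle\le\rho\|\tau\|\,\|x-x^0\|.$$
By Lemma 2.1(c), $x-x^0\in C(0)$, and so $\langle y^0,x-x^0\rangle=0$. All entries of $y^0$ are positive, and $x_a-x_a^0\ge0$ on the remaining arcs. Hence $\|x-x^0\|=O(\|v\|)$, and the claim follows. □

The corollary covers changes in free-flow time. Replacing $F_a$ by $F_a+u_a$ amounts to multiplying the load by $(1+u_a/F_a)^{1/n_a}$ and adding the toll $u_a$.

### 2.5. Differentiability

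**Proposition 2.8.** *Assume Conditions O and P and $d^0>0$. If $x(\cdot,0)$ is differentiable at $\theta^0$, then $K$ is a subspace. Conversely, it is differentiable there if $K$ is a subspace whose elements vanish on every arc with nonlinear $\hat\phi_a$. For BPR costs, or when $\phi$ is the identity, this last proviso follows from $K$ being a subspace.*

**Proof.** Take $r=0$, $s=0$, and $\tau=0$. The solution of (2.7) lies in $K$, and each $z\in K$ is the solution for $k=-Gz$. So $K$ is the range of the semiderivative with respect to $h$. If that map is linear, $K$ is a subspace.

For the converse, let $D^0$ be diagonal, with the slope of $\hat\phi_a$ where that function is linear and zero elsewhere. Under the stated hypotheses, (2.7) with $\tau=0$ reduces to
$$z\in\Delta_{\mathcal P^+}s+K,\qquad D^0(Gz+e)\in K^\perp.$$
This linear system has a unique solution, which is therefore linear in $(r,s,k)$.

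For BPR costs, $\hat\phi_a$ can be nonlinear only if $x_a^0=0$. Then $z_a\ge0$ on $K$, so $z_a=0$ on $K$ if $K$ is a subspace. For the identity, every $\hat\phi_a$ is linear. □

The next result needs neither Condition P nor positive demand.

**Proposition 2.9.** *Let each arc cost $\phi_a(x_a)$ be $C^1$ on $\mathbb R_+$, with $\phi_a'>0$ on $(0,\infty)$. Let $\rho\mapsto d(\rho)\in\mathbb R_+^\omega$ be $C^1$ on an open interval on which the set $Q$ of user optimal routes is constant. Then the equilibrium arc flow $x(\rho)$ is $C^1$ on that interval.*

**Proof.** The equilibrium is unique because the costs are strictly increasing, and it is locally Lipschitz by Proposition 2.5. With $V=V_Q$, we have
$$x(\rho)\in\Delta_Qd(\rho)+V,\qquad\phi(x(\rho))\in V^\perp.\tag{2.9}$$
Fix $\rho_0$, and put $Z=\{a:x_a(\rho_0)=0\}$ and $M=\operatorname{diag}(\phi_a'(x_a(\rho_0)))$.

Let $z^+$ and $z^-$ be cluster points of $(x(\rho)-x(\rho_0))/(\rho-\rho_0)$ from the right and from the left. By (2.9), $v=z^+-z^-$ lies in $V$, and $Mv\in V^\perp$. Hence $\langle v,Mv\rangle=0$, so $v$ is supported on $Z$. On $Z$ we have $z_a^+\ge0\ge z_a^-$, so $v\ge0$. By (2.9) again,
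$$\sum_{a\in Z}\big(\phi_a(x_a(\rho))-\phi_a(0)\big)v_a=0\quad\text{for all }\rho,$$
and every term is nonnegative. If $v_a>0$, then $x_a(\rho)$ vanishes identically, which forces $v_a=0$. Thus $z^+=z^-$ for all choices of cluster points. So $\dot x(\rho_0)$ exists and vanishes on $Z$.

To prove continuity of $\dot x$, let $D(\rho)$ be diagonal with entry $\phi_a'(x_a(\rho))$ if $x_a(\rho)>0$ and entry 1 otherwise. Since $\dot x$ vanishes on empty arcs, differentiating (2.9) gives
$$\dot x(\rho)\in\Delta_Q\dot d(\rho)+V,\qquad D(\rho)\dot x(\rho)\in V^\perp.$$
Put $\tilde z(\rho)=D(\rho)^{-1}D(\rho_0)\dot x(\rho_0)$. As $\dot x(\rho_0)$ vanishes on $Z$, we have $\tilde z(\rho)\to\dot x(\rho_0)$ when $\rho\to\rho_0$. The map $\mathrm{Id}-P_{D(\rho)}$ annihilates $V$ and fixes both $\dot x(\rho)$ and $\tilde z(\rho)$. Therefore
$$\dot x(\rho)-\tilde z(\rho)=(\mathrm{Id}-P_{D(\rho)})\big[\Delta_Q(\dot d(\rho)-\dot d(\rho_0))+\dot x(\rho_0)-\tilde z(\rho)\big].$$
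The right side tends to zero by Lemma 1.1. □

This settles the question of Cominetti, Dose, and Scarsini (2024) affirmatively at interior points of the parameter interval. At an endpoint the statement is false (§3.3).

### 2.6. Summary

Propositions 2.3, 2.4, 2.6, and 2.8 and Corollary 2.7 give the main theorem.

**Theorem 2.10.** *Let the arc costs have the form (0.2), with $g$ continuously differentiable and each $\phi_a$ continuous and strictly increasing. Let $x^0$ be an equilibrium for $u^0$ and any demand $d^0\ge0$.*

1. *The equilibrium $x^0$ is stable if and only if Condition O holds, and then (2.5) holds. Condition O is automatic if $G$ is positive diagonal. If the $\phi_a$ are $C^1$, it is equivalent to the finite sign test (2.4).*
2. *Under Conditions O and P, the function $x(\cdot,0)$ is semidifferentiable at $\theta^0$. Its semiderivative in a direction $(r,s,k)$ with $s\in\mathcal T$ is the unique solution of (2.7) with $\tau=0$.*
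3. *Suppose in addition that $d^0>0$. Differentiability of $x(\cdot,0)$ at $\theta^0$ requires $K$ to be a subspace. This is also sufficient if the elements of $K$ vanish on the arcs with nonlinear $\hat\phi_a$.*
4. *For BPR costs, Conditions O and P always hold, and (2.7) gives the directional derivative in toll directions as well.*

Taking $\phi$ to be the identity, $d^0>0$, and $h=t=0$ recovers the uniqueness, Lipschitz continuity, semidifferentiability, and differentiability conclusions of Lu (2008, Theorem 2.3), under the same hypotheses. Theorem 2.10 also applies where the cost Jacobian is singular on the critical subspaces or does not exist. Those cases lie outside the conditions of Lu (2008) and Lu and Robinson (2008).

The necessity in part 1 refers to the full family (0.3), with background loads and tolls. We do not claim that Lipschitz continuity in the demand alone implies Condition O. Nor do we claim that the sign test is efficient, since the number of determinants can be exponential.

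## 3. Examples

Each example has one OD pair joined by parallel arcs.

### 3.1. Example 1

Take the BPR costs
$$f_1=1+x_1^4,\qquad f_2=2+x_2^4,\qquad f_3=2+16x_3^4,$$
with $d^0=1$ and $x^0=(1,0,0)$. Then $C(s)=\{z:z_1+z_2+z_3=s,\ z_2,z_3\ge0\}$. The Jacobian $\operatorname{diag}(4,0,0)$ annihilates $(0,1,-1)\in K-K$, so the homeomorphism condition fails.

Theorem 2.10 still applies. The first level of (2.7) gives $z_1=\min\{s,0\}$ and, for $s>0$, leaves the split between arcs 2 and 3 undetermined. The second level gives $z_2^4=16z_3^4$. The semiderivative in the demand is therefore $(0,2s/3,s/3)$ for $s\ge0$ and $(s,0,0)$ for $s\le0$.

At demand $1+\rho$, the flow on arc 2 is thus $2\rho/3+o(\rho)$. A toll of $16\rho^4$ empties that arc, because the equilibrium on arcs 1 and 3 alone has $x_3\le\rho$ and cost at most $2+16\rho^4$. Hence the Hölder exponent $1/4$ that (2.5) gives in the tolls is best possible. It also follows that $x$ is not semidifferentiable jointly in $(d,t)$, although all its directional derivatives exist.

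### 3.2. Example 2

Take two arcs with interacting loads $g(x)=(x_1+bx_2,\ cx_1+x_2)$, with $\phi_1=\phi_2$ and $d^0=0$. The family $\mathcal V$ consists of $\{0\}$ and the line $V$ spanned by $(1,-1)$. We have $\gamma(V,\{1\})=1-b$ and $\gamma(V,\{2\})=1-c$.

If $\phi$ is the identity, stability is equivalent to $b+c<2$. If $\phi_a(\ell)=\ell^3$, the cost Jacobian at the base point is zero, and Proposition 2.3(b) shows that stability is equivalent to $\max\{b,c\}<1$.

In both cases the critical cone is $\{0\}$, so its normal map is always a homeomorphism. Yet for $b=c=2$ there are three equilibria at every positive demand. Thus the positivity of demand cannot simply be deleted from the theorem of Lu (2008).

### 3.3. Example 3

Take $f_1=1+x_1^2$ and $f_2=1+x_2^2(2+\sin\ln x_2)$, with $f_2(0)=1$. Both costs are $C^1$ on $\mathbb R_+$ and have positive slopes at positive flow. Both routes are user optimal for every $d\ge0$. For $d>0$,
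$$\frac{x_2}{d}=\frac1{1+\sqrt{2+\sin\ln x_2}},$$
which has no limit as $d\downarrow0$. The equilibrium at $d^0=0$ is stable but not directionally differentiable. So Condition P cannot be omitted from Theorem 2.10(2), and the interval in Proposition 2.9 must be open.

## 4. Conclusion

For costs that are continuous, strictly increasing functions of smooth loads, a normalized orientation condition on secant slopes characterizes stability of the equilibrium arc flow at any nonnegative demand. When the costs also have power-type leading terms, a lexicographic equilibrium problem gives the semiderivative. For BPR networks both conditions hold automatically. Directional sensitivities to demands, capacities, free-flow times, and tolls therefore exist at every base point and can be computed from a finite sequence of convex programs.
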